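\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathbb X}
\newcommand{\A}{\mathcal A}
\newcommand{\V}{\mathcal V}
\newcommand{\G}{\mathcal G}
\newcommand{\LL}{\mathcal L}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\prf}[1]{\medskip\noindent{\bf Proof of #1.}}
\newcommand{\fin}{\hspace*{\fill}$\blacksquare$\medskip}

\begin{document}
\title{\bf The exact oracle region of the adaptive group LASSO\\ in quantile models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adaptive group LASSO quantile estimator weights each group by the norm of its unpenalized estimate, raised to a power $-\gamma$. We determine the exponents $\gamma$ for which it can be tuned to have the oracle properties on all bounded, well-conditioned designs. With $n^c$ variables, groups of size $n^b$, $n^a$ relevant variables ($a<1/2$) and signals of size $n^{-\alpha}$, the condition is $\gamma(\kappa-\alpha)>(a+b)/2$. Here $n^{-\kappa}$ is the worst error of the unpenalized estimator on a single group, which we find for every $c<1$. For the median with symmetric errors, $\kappa=\min\{(1-b)/2,\,1-c\}$. For every other quantile index, a third term $2-5c/2$ enters the minimum. When the condition fails, no tuning parameter works, even a data-driven one. The proofs use the fact that the suitably centred residual signs are a conditional expectation of independent uniform variables.
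\end{abstract}

\section{Introduction}

Quantile regression needs no moment of the errors, and a group penalty selects whole blocks of variables, such as the factors of an analysis of variance. Ciuperca \cite{Ciu} combined the two. Her estimator first fits the full model without penalty, and then penalizes each group with a weight equal to the norm of this pilot estimate to the power $-\gamma$. An irrelevant group is therefore removed only if its own pilot estimate is small. For least squares with finite variance, the error on one group does not grow with the number of other variables. For the quantile estimator, which is not linear, it may. This leads to our question: how much do the other groups contaminate the weight of one group, and which exponents $\gamma$ compensate for it?

The group LASSO is due to Yuan and Lin \cite{YL} and the adaptive weights to Zou \cite{Zou}. For least squares, the adaptive group LASSO was studied in \cite{WL,WH,ZX}. For the quantile loss with $p=O(n^c)$ groups and signals of constant size, the oracle theorem of \cite{Ciu} requires $\gamma>2c/(1-c)$, as does the adaptive elastic-net \cite{ZZ}. Although \cite{Ciu} allows any $c<1$, its design assumptions imply $pr=o(n)$, where $r$ is the number of variables. They thus confine $p$ to $o(\sqrt n)$. Sparse quantile models with penalized fits or pilots are treated in \cite{BC,FFB}, and computation in \cite{Kou}.

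The pilot itself has a long history. Rates for M-estimators of growing dimension were obtained in \cite{YM,Por,Mam}, and for regression quantiles in \cite{Wel,HS,BCCF,PZ}. For general bounded covariates, the rate $\sqrt{r/n}$ in \cite{BCCF} needs $r^2\ll n$. The results for $r$ nearly of order $n$ assume that the design is well spread in all directions, through fourth moments \cite{HS} or sub-Gaussian rows \cite{PZ}. A spread condition is also used in \cite{DNS} for the Huber loss with symmetric errors. Single coefficients are usually reached through a Bahadur representation, which gives asymptotic normality when $r^3\ll n$ up to logarithms, or $r^{8/3}\ll n$ after smoothing \cite{HPTZ}. Biases of order $r/n$ appear in \cite{Mam,BMWX}, and the second-order bias of the quantile estimator is computed in \cite{FGW}. We know of no published result giving the worst-case error of one group for all $r=n^c$, or a necessary and sufficient condition on $\gamma$ for this estimator.

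In this paper we obtain both, without any spread condition. Up to logarithms, the worst error on a group of size $d$ is $\sqrt{d/n}+r/n$ for the median with symmetric errors. The term $r/n$ is present although symmetry rules out any bias. At other quantiles a further term $r^{5/2}/n^2$ appears. We deduce the exact region in which the oracle properties can be achieved. For instance, the condition $\gamma>2c/(1-c)$ becomes $\gamma>c$ when $c<1/2$ and the groups are bounded.

Section 2 describes the model. Section 3 treats the pilot and Section 4 the penalized estimator. Section 5 gives examples, and Section 6 contains all the proofs.

\section{Model and notations}

We write $\|\cdot\|$ for the Euclidean norm, $L=\log n$, and $C$ for a constant that does not depend on $n$ and may change from line to line. The relation $x\lesssim y$ means $x\le Cy$, and $x\asymp y$ means $x\lesssim y\lesssim x$. ``With high probability'' (w.h.p.) means with probability tending to one.

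The model is
\[
Y=\X\beta^0+\eps=\sum_{j=1}^p\X_j\beta^0_j+\eps ,
\]
where $\X$ is a deterministic $n\times r$ matrix of rank $r$, with rows $x_i^\top$, and the block $\X_j$ has $d_j$ columns. The set $\A=\{j:\beta^0_j\ne0\}$ is assumed nonempty. The corresponding submatrix $\X_\A$ has $r^0$ columns, and $\Upsilon_\A=n^{-1}\X_\A^\top\X_\A$. The orthogonal projection on the column space $\V$ of $\X$ is denoted by $H$, and $h=\max_iH_{ii}$.

Fix $\tau\in(0,1)$ and put $\rho_\tau(u)=u(\tau-\ind_{u<0})$ and $G_n(\beta)=\sum_i\rho_\tau(Y_i-x_i^\top\beta)$. The quantile estimator $\wt\beta$ is the minimizer of $G_n$; in case of ties we take the lexicographically smallest one. For $\gamma>0$ and $\mu_n\ge0$, the estimator $\wh\beta$ of \cite{Ciu} is any minimizer of
\[
Q(\beta)=G_n(\beta)+\mu_n\sum_{j=1}^p\wh\omega_j\|\beta_j\|,\qquad \wh\omega_j=\|\wt\beta_j\|^{-\gamma}.
\]
An infinite weight forces the group to be zero. We use the following assumptions.

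\smallskip\noindent
{\bf (A1)} The $\eps_i$ are i.i.d.\ with a fixed continuous distribution function $F$, and $F(0)=\tau$. Near zero, $F$ has a positive, continuously differentiable density $f$. We put $f_0=f(0)$.

\noindent
{\bf (A2)} The entries of $\X$ are bounded, and the eigenvalues of $n^{-1}\X^\top\X$ are bounded away from zero and infinity, uniformly in $n$.

\smallskip
No tail condition is imposed. Assumption (A2) gives $h\lesssim r/n$. We distinguish two cases:
\begin{itemize}
\item the \emph{symmetric case}, where $\tau=1/2$ and $\eps_i$ has the same law as $-\eps_i$;
\item the \emph{skew case}, where $\tau\ne1/2$ or $f'(0)\ne0$.
\end{itemize}

As in \cite{Ciu}, the \emph{oracle properties} are:

\noindent{\it (O1)} $\{j:\wh\beta_j\neq0\}=\A$ w.h.p.;

\noindent{\it (O2)} for every deterministic sequence of unit vectors $u\in\R^{r^0}$,
\[
\sqrt n\,(u^\top\Upsilon_\A^{-1}u)^{-1/2}\,u^\top(\wh\beta-\beta^0)_\A\ \longrightarrow\ \mathcal N\big(0,\tau(1-\tau)f_0^{-2}\big)\quad\text{in law}.
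\]

\section{The quantile estimator of one group}

Let $t=\X(\wt\beta-\beta^0)$, and let $S=\{i:\eps_i=t_i\}$ be the set of interpolated observations. We centre the residual signs as follows:
\[
\xi_i=\begin{cases}F(t_i)-1&\text{if }\eps_i<t_i,\\ 2F(t_i)-1&\text{if }\eps_i=t_i,\\ F(t_i)&\text{if }\eps_i>t_i.\end{cases}
\]
Let $\G$ be the $\sigma$-field generated by $S$, $(\eps_i)_{i\in S}$ and the signs of the residuals. The first lemma holds for every design of full rank.

\begin{lemma}\label{l:cond}
Assume (A1). Almost surely $|S|=r$, and $t$ is $\G$-measurable. Given $\G$, the variables $U_i=F(\eps_i)$ are independent. For $i\notin S$, $U_i$ is conditionally uniform on $(0,F(t_i))$ or on $(F(t_i),1)$, according to the sign of the residual. Consequently
\begin{equation}\label{e:xi}
\xi=\E[W\mid\G],\qquad\text{where the }W_i=2U_i-1\text{ are i.i.d.\ uniform on }[-1,1].
\end{equation}
\end{lemma}

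The decomposition over interpolated sets behind this lemma gives the exact density of Koenker and Bassett \cite{KB}. A similar argument is used for random convex programs in \cite{CG}. What we take from it is (\ref{e:xi}). By Jensen's and Hoeffding's inequalities, for all $z\in\R^n$ and $x>0$,
\begin{equation}\label{e:hoef}
\PP\big[|z^\top\xi|>x\|z\|\big]\le2e^{-x^2/2},\qquad \E\|H\xi\|^2\le r .
\end{equation}
We therefore expand $t$ around $H\xi$, rather than around the usual sum of independent scores.

\begin{theorem}\label{t:dec}
Assume (A1) and $hL^3\to0$, and write $\X(\wt\beta-\beta^0)=f_0^{-1}H\xi+R$.

\noindent(i) W.h.p., $\sum_i\min(R_i^2,|R_i|)\lesssim hrL^2$ and $\|R\|\lesssim(\sqrt{hr}+h^{3/2}r)L^2$.

\noindent(ii) In the symmetric case, $\|R\|\lesssim\sqrt{hr}\,L^2$ w.h.p.
\end{theorem}

Only the leverages enter Theorem \ref{t:dec}. Under (A2) it gives the following bound.

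\begin{corollary}\label{c:group}
Assume (A1), (A2) and $rL^3/n\to0$. W.h.p., simultaneously for all $j$,
\[
\|\wt\beta_j-\beta_j^0\|\lesssim\sqrt{\frac{d_jL}{n}}+\Big(\frac rn+\frac{r^{5/2}}{n^2}\Big)L^2 .
\]
In the symmetric case the term $r^{5/2}/n^2$ can be deleted. In that case we also have $\|\wt\beta-\beta^0\|=O_\PP(\sqrt{r/n})$ as soon as $rL^4=O(n)$.
\end{corollary}

The next theorem shows that each of the three terms is attained.

\begin{theorem}\label{t:low}
Assume (A1), and let $r=r_n$ satisfy $rL/n\to0$. For each statement below there are designs with $r$ columns that satisfy (A2) and have the stated property.

\noindent(i) $\|\wt\beta-\beta^0\|^{-1}=O_\PP(\sqrt{n/r})$.

\noindent(ii) If $r/\sqrt n\to\infty$, then w.h.p.\ the first coordinate of $\wt\beta-\beta^0$ has absolute value $\gtrsim r/n$.

\noindent(iii) If $r/\sqrt n\to\infty$ and we are in the skew case, this absolute value is w.h.p.\ $\gtrsim r/n+r^{5/2}/n^2$.

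\noindent In these designs the minimizer of $G_n$ is unique w.h.p.
\end{theorem}

\begin{remark}\rm
The examples are layouts with about $r$ cells. In the skew case every cell quantile has a bias of order $r/n$, and one linear constraint accumulates these biases in a single cell. In the symmetric case there is no bias, but one extra observation can push all the cell medians to the same side. Theorem \ref{t:dec}(ii) shows that this random displacement cannot be amplified. Part (i) also shows that the rate $\sqrt{p/n}$ stated in \cite{Ciu} has to be read with $r=O(p)$.
\end{remark}

\section{Oracle properties}

We now fix the orders of the dimensions and of the signal.

\smallskip\noindent
{\bf (A3)} $r=O(n^c)$, $\max_jd_j=O(n^b)$, $r^0=O(n^a)$ and $\min_{j\in\A}\|\beta^0_j\|\ge n^{-\alpha}$, where
\[
0\le a,b\le c<1,\qquad a<1/2,\qquad 0\le\alpha<(1-a)/2 .
\]
The last inequality says that the signals exceed $\sqrt{r^0/n}$. For $a>1/2$, Theorem \ref{t:low}(ii) shows that even the estimator which knows $\A$ can violate (O2). Define
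\begin{equation}\label{e:kappa}
\kappa=\begin{cases}\min\{(1-b)/2,\ 1-c\}&\text{in the symmetric case},\\[2pt] \min\{(1-b)/2,\ 1-c,\ 2-5c/2\}&\text{in the skew case}.\end{cases}
\end{equation}
Our main result is the following.

\begin{theorem}\label{t:main}
Assume (A1), in the symmetric or the skew case, and fix $a,b,c,\alpha$ as in (A3).

\noindent(i) Suppose that $\gamma(\kappa-\alpha)>(a+b)/2$. Take $\mu_n=n^\nu$ with
\[
\frac{1+b}2-\gamma\kappa<\nu<\frac{1-a}2-\alpha\gamma .
\]
Then $\wh\beta$ has the oracle properties in every sequence of models satisfying (A2) and (A3).

\noindent(ii) Suppose that $\gamma(\kappa-\alpha)\le(a+b)/2$. Then there is a sequence of models satisfying (A2) and (A3) in which no choice of $\mu_n$, deterministic or data-dependent, gives the oracle properties.
\end{theorem}

\begin{remark}\rm
The two cases omit only the median of an asymmetric law with $f'(0)=0$. There the proofs give (i) with the second value in (\ref{e:kappa}) and (ii) with the first. These values agree for $c\le2/3$. For larger $c$ we do not determine the exact region for such laws.
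\end{remark}

\section{Examples}

Take bounded groups and signals of constant size, so that $b=\alpha=0$. The oracle properties can then be guaranteed exactly when $\gamma>\gamma^*$, where $\gamma^*$ is given in the table.

\begin{center}
\begin{tabular}{|l|c|c|c|c|}\hline
 & $c\le\frac12$ & $\frac12\le c\le\frac23$ & $\frac23\le c<\frac45$ & $\frac45\le c<1$\\[2pt]\hline
symmetric case & $a$ & $a/(2-2c)$ & $a/(2-2c)$ & $a/(2-2c)$\\
skew case & $a$ & $a/(2-2c)$ & $a/(4-5c)$ & $\infty$\\\hline
\end{tabular}
\end{center}

For $a=c=0.43$, the value of $c$ used in the simulations of \cite{Ciu}, we get $\gamma^*=0.43$, whereas $2c/(1-c)\approx1.51$. The Normal and Cauchy errors of those simulations belong to the symmetric case. For them the whole range $c<1$ is attainable. At the quantile $0.9$ of the same errors, it is not.

Group size matters even when only one variable is relevant. With $a=\alpha=0$ and $b=c$, the symmetric case gives $\gamma^*=c/(1-c)$. The common choice $\gamma=1$ thus tolerates an irrelevant group of size $n^c$ if and only if $c<1/2$.

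\section{Proofs}

A number is called dyadic if it is an integer power of $2$. Fix a dyadic $\eta\le1$ such that, on $[-5\eta,5\eta]$, $f$ is Lipschitz, $f\ge f_0/2$, and $F(1-F)$ is bounded away from zero. Put
\[
\LL(v)=\sum_i\big[\rho_\tau(\eps_i-v_i)-\rho_\tau(\eps_i)\big],\qquad \phi(x)=\min(x^2,|x|),\qquad\Phi(v)=\sum_i\phi(v_i).
\]
Since $t$ minimizes $\LL$ on $\V$, there is a vector $\psi^*\perp\V$ with $\psi_i^*=\tau-\ind_{\eps_i<t_i}$ for $i\notin S$ and $\psi^*_i\in[\tau-1,\tau]$ for $i\in S$. Comparing with the definition of $\xi$, we get
\begin{equation}\label{e:dual}
\xi_i=\psi^*_i+F(t_i)-\tau+e_i,\qquad|e_i|\le\ind_{i\in S}.
\end{equation}

We use four known inequalities.

\smallskip\noindent
(T1) \emph{Dual Sudakov inequality} \cite{PT}. For a norm $\|\cdot\|_*$ on a Euclidean space with standard Gaussian vector $Z$, the unit ball has a $\delta$-net for $\|\cdot\|_*$ of log-cardinality at most $C(\E\|Z\|_*/\delta)^2$. In $\V$ we have $\E\|Z\|_\infty\lesssim\sqrt{hL}$. Hence the ball of radius $\varrho$ in $\V$ contains a $\delta$-net for $\|\cdot\|_\infty$ of log-cardinality at most $ChL\varrho^2/\delta^2$.

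\noindent
(T2) \emph{Hanson--Wright inequality}, in the exponential form proved in \cite{RV}. If the $W_i$ are independent, centred and bounded by $1$, and $M$ has zero diagonal and operator norm at most $2$, then $\E\exp(W^\top MW/C)\le\exp(\|M\|_F^2)$.

\noindent
(T3) \emph{Marton's inequality} \cite[Theorem 8.6]{BLM}. If $Z(\eps')-Z(\eps)\le\sum_iv_i(\eps)\ind_{\eps_i\ne\eps_i'}$ with $\|v(\eps)\|\le\sigma$ for all $\eps$, then $\PP[|Z-\E Z|>x]\le2e^{-x^2/(2\sigma^2)}$.

\noindent
(T4) \emph{Chernoff's bound.} A sum $N$ of independent indicators satisfies $\PP[N>2\E N+x]\le e^{-x}$.

\subsection{Proofs for results of Section 3}

\prf{Lemma \ref{l:cond}}
The minimizers of $G_n$ form a polytope whose vertices interpolate $r$ observations with linearly independent rows \cite{KB}. The estimator $\wt\beta$ is one of these vertices. For a set $S$ of $r$ independent rows, let $\beta^S$ be the interpolating coefficient and $t^S=\X(\beta^S-\beta^0)$. Then $t^S$ is a function of $(\eps_i)_{i\in S}$. Since $F$ is continuous, almost surely $\eps_i\neq t_i^S$ for all $S$ and all $i\notin S$.

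For signs $\sigma\in\{\pm1\}^{S^c}$, let $E_{S,\sigma}=\{\sigma_i(\eps_i-t^S_i)>0\text{ for all }i\notin S\}$. On this event, for small $\Delta$,
\[
G_n(\beta^S+\Delta)-G_n(\beta^S)=\sum_{i\in S}\rho_\tau(-x_i^\top\Delta)-\sum_{i\notin S}(\tau-\ind_{\sigma_i<0})\,x_i^\top\Delta .
\]
The right side depends only on $(S,\sigma)$. Being the lexicographically smallest minimizer of a convex function is a local property. So there is a deterministic family of pairs $(S,\sigma)$ whose events partition the sample space, up to a null set, and on each of which $t=t^S$.

Given $(\eps_i)_{i\in S}$, the event $E_{S,\sigma}$ is a product of half-lines in the other coordinates. Fubini's theorem gives the conditional law. Taking conditional means gives (\ref{e:xi}).
\fin

The next lemma uses the iteration over scales of Bourgain, Lindenstrauss and Milman \cite{BoLM}.

\begin{lemma}\label{l:net}
For $v\in\V$, we have $\phi(\|v\|_\infty)\le h\Phi(v)$ and $\|v\|\le\sqrt{\Phi(v)}+\sqrt h\,\Phi(v)$. For $w,\delta>0$, the set $K_w=\{v\in\V:\Phi(v)\le w\}$ has a $\delta$-net for $\|\cdot\|_\infty$ of log-cardinality at most $ChLw/\phi(\delta)$.
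\end{lemma}

\prf{Lemma \ref{l:net}}
The first bound follows from $\|v\|_\infty^2\le h\|v\|^2$ and $\|v\|^2\le\max(1,\|v\|_\infty)\Phi(v)$. For the second, write $v=v'+v''$, where $v'$ keeps the coordinates of modulus at most $1$. Then $\|v\|=\|Hv\|\le\|v'\|+\sqrt h\|v''\|_1$.

If $v,v'\in K_w$, then $\Phi(v-v')\le8w$. So a subset of $K_w$ with sup-norm diameter at most $2\delta$ lies in a Euclidean ball of squared radius $8w\max(1,2\delta)$. By (T1) it splits into at most $\exp(ChLw/\phi(\delta))$ subsets of diameter at most $\delta$. Apply this at the scales $2^j\delta$, in decreasing order of $j\ge0$, and use $\phi(2^j\delta)\ge2^j\phi(\delta)$.
\fin

From now on $g=f_0^{-1}H\xi$, so that $t=g+R$ with $g,R\in\V$. The following lemma counts the interpolated observations in a fixed set.

\begin{lemma}\label{l:count}
Fix $A\subset\{1,\dots,n\}$, $y\in\R^n$ and $x>0$, and put $D_i=F(t_i)-F(y_i)$. With probability at least $1-2e^{-x}$,
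\[
\sum_{i\in A\cap S}F(t_i)\big(1-F(t_i)\big)\lesssim x+h|A|+\sum_{i\in A}\big(|D_i-f_0g_i|+D_i^2\big).
\]
\end{lemma}

\prf{Lemma \ref{l:count}}
Let $P_i(u)=u(1-u)(u-F(y_i))$, so that $\E P_i'(U_i)=0$. Let $s_i=F(t_i)(1-F(t_i))\ind_{i\in S}$. By Lemma \ref{l:cond}, in each of the three cases $\eps_i<t_i$, $\eps_i>t_i$ and $\eps_i=t_i$,
\[
\zeta_i:=\E[P_i'(U_i)\mid\G]=s_i-D_i\xi_i\ \ge-1 .
\]
The $U_i$ are independent both unconditionally and given $\G$. Hence $\E\prod_{i\in A}(1+\zeta_i/2)=1$. We have $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, and $\zeta_i^2\le s_i/2+2D_i^2$. Markov's inequality then gives, with probability at least $1-e^{-x}$,
\[
\tfrac34\sum_As_i\le2x+\sum_AD_i\xi_i+\sum_AD_i^2 .
\]

Next, $\sum_AD_i\xi_i\le\sum_A|D_i-f_0g_i|+h|A|+\xi^\top M\xi$, where $M_{il}=H_{il}\ind_{i\in A,\,l\ne i}$. This matrix has norm at most $2$, and $\|M\|_F^2\le h|A|$. Its diagonal vanishes, so conditional independence gives $\xi^\top M\xi=\E[W^\top MW\mid\G]$. By Jensen's inequality and (T2), $\xi^\top M\xi\lesssim h|A|+x$ with probability at least $1-e^{-x}$.
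\fin

\prf{Theorem \ref{t:dec}(i)}
By (\ref{e:hoef}), w.h.p.\ $|g_i|\lesssim\sqrt{H_{ii}L}$ for all $i$. We work on this event, where
\begin{equation}\label{e:g}
\|g\|_\infty^2\lesssim hL=o(1),\qquad\|g\|^2\lesssim rL .
\end{equation}
Write $\Phi=\Phi(R)$, and assume $\Phi>0$.

\emph{Step 1: reduction to the interpolated observations.} Take the scalar product of (\ref{e:dual}) with $R$. Since $R^\top\psi^*=0$ and $R^\top\xi=f_0R^\top g$,
\[
\sum_iR_i\big[F(g_i+R_i)-F(g_i)\big]=\sum_iR_i\big[\tau+f_0g_i-F(g_i)\big]-R^\top e .
\]
The left side is at least $f_0\eta\Phi/2$. The first sum on the right is at most $C\sum_i|R_i|g_i^2$. Separating $|R_i|\le1$ from $|R_i|>1$ and using (\ref{e:g}), we obtain
\begin{equation}\label{e:basic}
\Phi\lesssim L\sqrt{hr\Phi}+hL\Phi+\sum_{i\in S}|R_i| .
\end{equation}

\emph{Step 2: a good event.} Let $q>0$ be small. We choose, in this order:
\begin{itemize}
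\item a dyadic $\theta_1\ge2$ with $\PP[|\eps_1|>\theta_1/2]\le q/2$;
\item $\epsilon\le\min(q,1/4)$ such that every interval of length $4\epsilon\theta_1$ has probability at most $q/2$, which is possible because $F$ is uniformly continuous;
\item a large constant $M_1$.
\end{itemize}
In the rest of this proof, constants that depend on $q,\theta_1,\epsilon$ are written $C_q$. Neither $C$ nor $C_q$ depends on $M_1$.

Consider all dyadic $\theta\in[M_1hL,\theta_1]$ and all dyadic $w\ge\phi(\theta)/h$. Let $\mathcal N(\theta,w)$ be an $\epsilon\theta$-net of $K_w$ given by Lemma \ref{l:net}. Put $x(\theta,w)=C_qhLw/\phi(\theta)$, with $C_q$ so large that
\[
|\mathcal N(\theta,w)|\,e^{-x(\theta,w)}\le n^{-hw/\phi(\theta)} .
\]
The sum of these quantities over all pairs $(\theta,w)$ is $O(L/n)$. For $y\in\mathcal N(\theta,w)$, let $A_\theta(y)=\{i:\theta/2<|y_i|\le3\theta\}$. By a union bound, w.h.p.\ the following two statements hold for all $\theta,w,y$. First, the inequality of Lemma \ref{l:count} holds with $A=A_\theta(y)$ and $x=x(\theta,w)$. Second, by (T4),
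\begin{equation}\label{e:bin}
\#\big\{i\in A_\theta(y):|\eps_i-y_i|\le2\epsilon\theta\ \text{ or }\ |\eps_i|>\theta_1/2\big\}\le2q|A_\theta(y)|+x(\theta,w).
\end{equation}

\emph{Step 3: one scale.} Take $w$ dyadic with $\Phi\le w<2\Phi$. For dyadic $\theta$ put
\[
I_\theta=\{i:\theta<|R_i|\le2\theta\},\qquad J_\theta=\{i:\theta/4<|R_i|\le4\theta\}.
\]
Then $\sum_\theta\phi(\theta)|J_\theta|\le64\Phi$. If $I_\theta\neq\emptyset$, Lemma \ref{l:net} gives $\phi(\theta)\le hw$. If moreover $M_1hL\le\theta\le\theta_1$, there is $y\in\mathcal N(\theta,w)$ with $\|y-R\|_\infty\le\epsilon\theta$, and $I_\theta\subset A_\theta(y)\subset J_\theta$.

Suppose first that $M_1hL\le\theta\le\eta$. For $i\in A_\theta(y)$, both $t_i$ and $y_i$ lie in $[-5\eta,5\eta]$, and
\[
|D_i-f_0g_i|\lesssim\epsilon\theta+\theta|g_i|+g_i^2 .
\]
For $M_1$ and $n$ large, (\ref{e:g}) gives $|g_i|\le\epsilon$ and $g_i^2+h\le\epsilon\theta$. Lemma \ref{l:count} then yields $|S\cap I_\theta|\lesssim x(\theta,w)+\epsilon\theta|J_\theta|$. Thus
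\begin{equation}\label{e:small}
\theta|S\cap I_\theta|\le Cq\,\phi(\theta)|J_\theta|+C_qhLw/\theta .
\end{equation}

Suppose next that $\eta<\theta\le\theta_1$. For $i\in S$ we have $\eps_i=g_i+R_i$, so $|\eps_i-y_i|\le2\epsilon\theta$ for large $n$. By (\ref{e:bin}),
\begin{equation}\label{e:large}
\theta|S\cap I_\theta|\le Cq\,\phi(\theta)|J_\theta|+C_qhLw .
\end{equation}

Suppose finally that $\theta>\theta_1$. The vector $R'=(\theta_1/\theta)R$ belongs to $K_{w'}$, where $w'=w\theta_1/\theta\ge\theta_1/h$. Approximate $R'$ by $y\in\mathcal N(\theta_1,w')$. Then $I_\theta\subset A_{\theta_1}(y)\subset J_\theta$, and $|\eps_i|>\theta_1/2$ for $i\in S\cap I_\theta$. Since $x(\theta_1,w')=C_qhLw/\theta$, inequality (\ref{e:bin}) gives (\ref{e:large}) again.

\emph{Step 4: summation.} Since $|S|=r$, the scales $\theta<M_1hL$ contribute at most $2M_1hLr$ to $\sum_S|R_i|$. The scales $\eta<\theta<\|R\|_\infty/n$, if there are any, contribute at most $2\|R\|_\infty\lesssim hw$. There remain $O(L)$ scales above $\eta$, for which we use (\ref{e:large}). The last terms of (\ref{e:small}) form a geometric series. Therefore
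\[
\sum_{i\in S}|R_i|\le2M_1hLr+Cq\,\Phi+C_q\big(M_1^{-1}+hL^2\big)\Phi .
\]
Take $q$ small, then $M_1$ large, then $n$ large. The terms linear in $\Phi$ are absorbed by the left side of (\ref{e:basic}), and we get $\Phi\lesssim hrL^2$. The bound on $\|R\|$ follows from Lemma \ref{l:net}.
\fin

\prf{Theorem \ref{t:dec}(ii)}
We compare the minima of $\LL$ on translates of a symmetric convex set. The use of symmetry and convexity goes back to Anderson \cite{And}. Locating a minimizer through concentration of constrained minima is in the spirit of Chatterjee \cite{Cha}.

Fix $\theta\ge1$ and $\varrho>0$, and let
\[
K=\{v\in\V:\ \|v\|_\infty\le\theta/4,\ \ \|v\|\le C\sqrt{rL}+2\varrho\},\qquad Z(y)=\min_{v\in y+K}\LL(v),
\]
where $C\sqrt{rL}$ is the bound on $\|g\|$ in (\ref{e:g}). Fix $y\in\V$ with $\|y\|\le\varrho$, and put $N(y)=\#\{i:|y_i|>3\theta/4\}$.

Let $v^\pm$ attain $Z(\pm y)$. Their midpoint lies in $K$, so
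\[
\frac{Z(y)+Z(-y)}2-Z(0)\ \ge\ \frac14\sum_i\big(|\eps_i-v_i^+|+|\eps_i-v_i^-|-|2\eps_i-v_i^+-v_i^-|\big).
\]
Every summand is nonnegative. If $|y_i|>3\theta/4$, then $v_i^+$ and $v_i^-$ have opposite signs and moduli at least $\theta/2$. If also $|\eps_i|\le1/4$, the $i$th summand is at least $\theta/2$. In the symmetric case $\E Z(-y)=\E Z(y)$. Consequently
\[
\E Z(y)-\E Z(0)\gtrsim\theta N(y).
\]
Changing $\eps_i$ changes $\LL(v)$ by at most $|v_i|$. So (T3) applies to $Z(y)$ and to $Z(0)$ with $\sigma^2\lesssim rL+\varrho^2$, and
\begin{equation}\label{e:Z}
\PP[Z(y)\le Z(0)]\le4\exp\Big(-\frac{\theta^2N(y)^2}{C(rL+\varrho^2)}\Big).
\end{equation}

Now work on the event where (\ref{e:g}) and part (i) hold. There $\|R\|_\infty\le n$ for large $n$, by Lemma \ref{l:net}. Suppose that $\|R\|\ge M_2L^2\sqrt{hr}$ for a large constant $M_2$, and take $\varrho$ dyadic with $\|R\|\le\varrho<2\|R\|$. The coordinates with $|R_i|\le1$ contribute at most $\Phi\le\|R\|^2/2$ to $\|R\|^2$. Hence there is a dyadic $\theta\in[1,n]$ with
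\[
\theta^2\,\#\{i:|R_i|>\theta\}\gtrsim\varrho^2/L,\qquad\text{and necessarily}\qquad\theta\le\sqrt h\,\varrho .
\]
Take $y$ within $\theta/8$ of $R$ in the net of the ball of radius $\varrho$ given by (T1). Then $N(y)\gtrsim\varrho^2/(L\theta^2)$ and $t\in y+K$. Since $t$ is a global minimizer, $Z(y)\le Z(0)$.

For net points with this lower bound on $N(y)$, the exponent in (\ref{e:Z}) is at least
\[
\frac{\varrho^4}{CL^2\theta^2(rL+\varrho^2)}\ \ge\ \frac1C\min\Big(M_2^2,\frac1{hL^3}\Big)\,\frac{hL\varrho^2}{\theta^2}.
\]
The net has log-cardinality at most $ChL\varrho^2/\theta^2$, and $hL\varrho^2/\theta^2\ge L$. There are $O(L^2)$ possible pairs $(\theta,\varrho)$. For $M_2$ large, a union bound shows that the supposed event has probability tending to zero.
\fin

\prf{Corollary \ref{c:group}}
We have $\wt\beta-\beta^0=B(f_0^{-1}\xi+R)$, where $B=(\X^\top\X)^{-1}\X^\top$ has norm $\lesssim n^{-1/2}$. By (\ref{e:hoef}), w.h.p.\ all coordinates of $B\xi$ are $O(\sqrt{L/n})$, and $\E\|B\xi\|^2\lesssim r/n$. Apply Theorem \ref{t:dec} with $h\lesssim r/n$.
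\fin

\prf{Theorem \ref{t:low}}
By equivariance we take $\beta^0=0$. Each design has $m$ cells of $k$ identical rows, with $mk\asymp n$. Unused rows are zero. For $0\le s,l<m$ let
\[
w_s(l)=\cos(2\pi sl/m)+\sin(2\pi sl/m).
\]
These functions are bounded and orthonormal for the uniform measure on the cells. Moreover $w_0\equiv1$ and $w_s(0)=1$.

The design with columns $w_0,\dots,w_{m-1}$ will be called the \emph{one-way layout}. It satisfies (A2), and its fitted values $\theta_l$ in the cells are unconstrained. Its first coefficient is their mean $\bar\theta$, and $\|\beta\|^2=m^{-1}\sum_l\theta_l^2$. The loss of a cell is piecewise linear in $\theta_l$, with slopes $j-k\tau$, $0\le j\le k$.

\emph{(i)} Take the one-way layout with $m=r$ and $k\tau\notin\mathbb Z$. The fitted values are i.i.d.\ sample quantiles, and $\sqrt k\,\theta_l$ has a nondegenerate normal limit. By Markov's inequality, for small $\delta$, at least half of the $k\theta_l^2$ exceed $\delta$ with probability close to one. This proves (i).

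\emph{Means of order statistics.} From now on $m\asymp r$, $m/k\to\infty$ and $k/L\to\infty$. Let $q_l$ be the order statistic of rank $j$ in cell $l$, where $|j-k\tau|\le1$. Binomial tail bounds give $\max_l|q_l|\to0$ in probability. So w.h.p.\ $q_l=\Gamma(B_l)$ for all $l$, where $\Gamma$ is a $C^2$ function on $[0,1]$ equal to $F^{-1}$ near $\tau$, and the $B_l$ are i.i.d.\ Beta$(j,k+1-j)$. We have
\[
\E B_l=\frac j{k+1},\qquad\E(B_l-\tau)^2=\frac{\tau(1-\tau)}k+O(k^{-2}),\qquad\E(B_l-\tau)^4=O(k^{-2}).
\]
Also $\Gamma'(\tau)=1/f_0$, $\Gamma''(\tau)=-f'(0)/f_0^3$ and ${\rm Var}\,\Gamma(B_l)=O(1/k)$. Taylor's formula and Chebyshev's inequality give
\begin{equation}\label{e:order}
\frac1m\sum_lq_l=\frac{j-k\tau-s^*+o_\PP(1)}{kf_0},\qquad s^*=\tau+\frac{\tau(1-\tau)f'(0)}{2f_0^2}.
\end{equation}

\emph{(ii) when $\tau=1/2$ and $f'(0)=0$.} Here $s^*=1/2$. Take the one-way layout with $m=r$ and $k$ even, and add one row $(1,0,\dots,0)$, with error $\eps_*$. Its loss $|\eps_*-\bar\theta|/2$ has slope at most $1/(2m)$ in each $\theta_l$. The loss of cell $l$ is constant between its two middle order statistics $q_l^-<q_l^+$, and has slopes of modulus at least $1$ elsewhere. So every minimizer lies in $\prod_l[q_l^-,q_l^+]$.

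W.h.p.\ $|\eps_*|>\max_l|q_l^\pm|$. The unique minimizer is then $q^+$ if $\eps_*>0$, and $q^-$ if $\eps_*<0$. By (\ref{e:order}), $|\bar\theta|\asymp1/k\asymp r/n$ w.h.p.

\emph{(ii) and (iii) in the skew case.} Put $j=\lceil k\tau\rceil$. We can choose $k\in[n/(2m),n/m]$ such that $j-k\tau$ stays at distance at least some fixed $\iota>0$ from $0$, $1$ and $s^*$. Indeed:
\begin{itemize}
\item if $\tau=1/2$, then $s^*\ne1/2$ and we take $k$ odd;
\item for other rational $\tau$, the sequence $j-k\tau$ is periodic in $k$ and takes at least two nonzero values;
\item for irrational $\tau$, this sequence is equidistributed.
\end{itemize}
The mean in (\ref{e:order}) then has modulus $\asymp1/k$ w.h.p. The one-way layout with $m=r$ proves (ii). It also proves (iii) when $r\le n^{2/3}$.

For $r>n^{2/3}$, take $m=r+1$ and the columns
\[
w_s+\chi\quad(1\le s\le r),\qquad\text{where}\quad\lambda=\frac\iota{2k},\quad\chi=\frac{1+\lambda}{\lambda r-1}\asymp\frac kr .
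\]
Their Gram matrix is $mk(I+\chi^2\ind\ind^\top)$, and $r\chi^2\lesssim k^2/r\le1$. So (A2) holds. The fitted values satisfy
\[
\theta_0=(1+\chi)\sum_s\beta_s,\qquad\sum_{l\ge1}\theta_l=(r\chi-1)\sum_s\beta_s .
\]
Hence $\theta_0=\lambda\sum_{l\ge1}\theta_l$, and by dimension this is the only constraint.

For $l\ge1$, moving $\theta_l$ away from $q_l$ raises the loss of cell $l$ at rate at least $\iota$. It lowers the loss of cell $0$ at rate at most $k\lambda=\iota/2$. The unique minimizer therefore has $\theta_l=q_l$ for all $l\ge1$. By (\ref{e:order}), w.h.p.
\[
\Big|\sum_s\wt\beta_s\Big|\asymp|\theta_0|\asymp\frac r{k^2}.
\]
On the other hand, the coefficient of the first column is $m^{-1}\sum_lw_1(l)\theta_l=O_\PP(k^{-2}+n^{-1/2})$, which is $o_\PP(\sqrt r/k^2)$.

Finally reparametrize by $\beta\mapsto T\beta$, where $T=I+r^{-1/2}\mathbf e_1\ind^\top$ and $\mathbf e_1$ is the first basis vector. We have $T^{-1}=I-(\sqrt r+1)^{-1}\mathbf e_1\ind^\top$, and both matrices have norm at most $2$. The new design $\X T^{-1}$ has bounded entries and satisfies (A2). W.h.p.\ its first estimated coefficient has modulus $\asymp\sqrt r/k^2\asymp r^{5/2}/n^2$, which dominates $r/n$.
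\fin

\subsection{Proofs for results of Section 4}

Let $\bar\beta$ be the quantile estimator in the model with design $\X_\A$. In this subsection, $\V,H,h,t,S,\xi,R,\psi^*$ and $\G$ refer to that smaller model. The symbol $\wt\beta$ still denotes the pilot in the full model. Thus $h\lesssim n^{a-1}$, and Theorem \ref{t:dec}(i) and (\ref{e:hoef}) give
\begin{equation}\label{e:sub}
\|R\|=o_\PP(1),\qquad\|t\|=O_\PP(\sqrt{r^0}),\qquad\|t\|_\infty\le\sqrt h\,\|t\|=o_\PP(1).
\end{equation}
Put $\psi_i=\tau-\ind_{\eps_i<0}$. For $\Delta\in\V$, the relation $\psi^*\perp\Delta$ gives
\begin{equation}\label{e:breg}
\LL(t+\Delta)-\LL(t)=\sum_i\big[\rho_\tau(\eps_i-t_i-\Delta_i)-\rho_\tau(\eps_i-t_i)+\psi_i^*\Delta_i\big].
\end{equation}
The $i$th term lies between $0$ and $|\Delta_i|\ind_{|\eps_i-t_i|\le|\Delta_i|}$. It equals $|\Delta_i|-|\eps_i-t_i|$ when $\eps_i-t_i$ is strictly between $0$ and $\Delta_i$.

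\begin{lemma}\label{l:sub}
Assume (A1)--(A3), and let $\varrho=n^{-\delta}$ with $0<\delta<1/2-a$. Then $\bar\beta$ satisfies (O2), and w.h.p.:

\noindent(a) $\LL(t+\Delta)-\LL(t)\gtrsim\varrho^2/L$ for all $\Delta\in\V$ with $\|\Delta\|=\varrho$;

\noindent(b) $\#\{i:|\eps_i-t_i|\le|\Delta_i|\}\le\sqrt n$ for all $\Delta\in\V$ with $\|\Delta\|\le\varrho$;

\noindent(c) $|x^\top\psi^*|\lesssim\sqrt{nL}$ for every column $x$ of the full design $\X$.
\end{lemma}

\prf{Lemma \ref{l:sub}}
The statistic in (O2) equals $z^\top t=f_0^{-1}z^\top\xi+o_\PP(1)$ for a deterministic unit vector $z\in\V$. For $i\ne l$, Lemma \ref{l:cond} gives $\E\xi_i\xi_l=\E W_iW_l=0$ and $\E\xi_i\psi_l=\E W_i\psi_l=0$. So the variables $\xi_i-\psi_i$ are centred and uncorrelated. They are bounded, and they equal $F(t_i)-\tau$ when $|\eps_i|>\|t\|_\infty$. By (\ref{e:sub}),
\[
\E\big[z^\top(\xi-\psi)\big]^2\le\max_i\E(\xi_i-\psi_i)^2\to0 .
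\]
Since $\|z\|_\infty\le\sqrt h\to0$, Lindeberg's theorem applied to $z^\top\psi$ proves (O2).

Below we work on the $\G$-measurable event $E=\{\|t\|_\infty\le\eta\}$, which holds w.h.p.

\emph{(a)} The coordinates of modulus at most $\varrho/(2\sqrt n)$ carry at most a quarter of $\|\Delta\|^2$. So there are a dyadic $\theta\in[\varrho/(4\sqrt n),\sqrt h\varrho]$ and a sign, say $+$, such that $\theta^2\#\{i:\Delta_i>\theta\}\gtrsim\varrho^2/L$. The other sign is handled in the same way. Take $y$ within $\theta/4$ of $\Delta$ in the net given by (T1), and put
\[
A=\{i:y_i>3\theta/4\},\qquad N=\#\{i\in A:0<\eps_i-t_i<\theta/4\}.
\]
Then $|A|\gtrsim\varrho^2/(L\theta^2)$ and $\Delta_i>\theta/2$ on $A$. By (\ref{e:breg}), the increase of $\LL$ is at least $N\theta/4$.

Now regard $y$ as a fixed net point. Given $\G$, each $i\in A$ with $\eps_i>t_i$ is counted in $N$ independently, with probability at least $f_0\theta/8$. On $E$ these indices include all those with $\eps_i>\eta$. Hence
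\[
\E[e^{-N}\ind_E]\le\E\exp\big(-C^{-1}\theta\,\#\{i\in A:\eps_i>\eta\}\big)\le\exp(-C^{-1}\theta|A|).
\]
So $N\gtrsim\theta|A|$ on $E$, outside an event of probability at most $\exp(-\theta|A|/C)$. For the net points under consideration,
\[
\frac{\theta|A|}{hL\varrho^2/\theta^2}\gtrsim\frac\theta{hL^2}\gtrsim\frac{n^{1/2-a-\delta}}{L^2}\to\infty,\qquad\text{and}\qquad \frac{hL\varrho^2}{\theta^2}\ge L .
\]
A union bound over the nets and the $O(L)$ scales proves (a).

\emph{(b)} The ball has a Euclidean $1/n$-net with at most $(3n)^{r^0}$ points. For a net point $y$, the number of $i\notin S$ with $|\eps_i-t_i|\le|y_i|+1/n$ has conditional mean $\lesssim\|y\|_1+1\le\sqrt n\varrho+1$. Apply (T4) given $\G$, take a union bound, and add $|S|=r^0$. The count in (b) is then w.h.p.\ $\lesssim\sqrt n\varrho+r^0L=o(\sqrt n)$.

\emph{(c)} We have $F(t_i)-\tau=f_0t_i+O(t_i^2)$ and $f_0t=H\xi+f_0R$. The entries of $x$ are bounded, so (\ref{e:dual}) gives
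\[
|x^\top\psi^*|\le|x^\top(I-H)\xi|+C\big(\sqrt n\|R\|+\|t\|^2+r^0\big).
\]
Conclude by (\ref{e:hoef}), (\ref{e:sub}) and $r^0=o(\sqrt n)$.
\fin

\prf{Theorem \ref{t:main}(i)}
The hypothesis implies $\kappa>\alpha$. By Corollary \ref{c:group}, w.h.p.\ $\max_j\|\wt\beta_j-\beta_j^0\|\lesssim L^2n^{-\kappa}$. Therefore
\[
\max_{j\in\A}\wh\omega_j\lesssim n^{\alpha\gamma},\qquad\min_{j\notin\A}\wh\omega_j\gtrsim n^{\gamma\kappa}L^{-2\gamma}.
\]
Choose $\delta\in(0,1/2-a)$ with $\nu+\alpha\gamma-(1-a)/2\le-2\delta$, and put $\varrho=n^{-\delta}$.

Let $\check\beta$ be any minimizer of $Q$ among the vectors that vanish outside $\A$. On this subspace, the penalty is a Lipschitz function of the fitted vector, with constant $\lesssim\mu_nn^{\alpha\gamma}\sqrt{r^0/n}\lesssim\varrho^2$. By Lemma \ref{l:sub}(a), $Q$ is larger at every fitted vector at distance $\varrho$ from that of $\bar\beta$ than it is at $\bar\beta$. By convexity,
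\begin{equation}\label{e:close}
\|\X_\A(\check\beta_\A-\bar\beta)\|<\varrho .
\end{equation}

Let $\check\psi$ be a vector of subgradients of $\rho_\tau$ at the residuals of $\check\beta$ that satisfies the optimality conditions for the groups in $\A$. By (\ref{e:close}) and Lemma \ref{l:sub}(b), $\check\psi$ and $\psi^*$ differ in at most $\sqrt n$ coordinates. With Lemma \ref{l:sub}(c), this gives $\|\X_j^\top\check\psi\|\lesssim\sqrt{n^{1+b}L}$ for all $j$.

Since $\nu+\gamma\kappa>(1+b)/2$, we have $\|\X_j^\top\check\psi\|<\mu_n\wh\omega_j$ for all $j\notin\A$. The subgradient inequality gives, for every $\beta$,
\[
Q(\beta)\ge Q(\check\beta)+\sum_{j\notin\A}\big(\mu_n\wh\omega_j-\|\X_j^\top\check\psi\|\big)\|\beta_j\| .
\]
So w.h.p.\ every minimizer $\wh\beta$ vanishes outside $\A$, and hence satisfies (\ref{e:close}). It follows that $\sqrt n\|\wh\beta_\A-\bar\beta\|=o_\PP(1)$, and Lemma \ref{l:sub} gives (O2). Finally $\|(\wh\beta-\beta^0)_\A\|=O_\PP(\sqrt{r^0/n})=o_\PP(n^{-\alpha})$, which completes (O1).
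\fin

\prf{Theorem \ref{t:main}(ii)}
\emph{The model.} Split the observations into two halves and take a block-diagonal design. Both $G_n$ and $Q$ then separate, and $\wt\beta_\A=\bar\beta$.

The first block is a one-way layout with $r^0=\lfloor n^a\rfloor$ columns. Each column is a relevant group, with coefficient $n^{-\alpha}$. Let $u$ be the unit vector with all coordinates equal to $(r^0)^{-1/2}$. By Hoeffding's inequality for random signs, we can change the signs of some columns so that $\|\X_\A u\|_\infty\lesssim\sqrt L$.

The second block is irrelevant. It contains a group $j$ of size $d=\lfloor n^b\rfloor$, chosen as follows.
\begin{itemize}
\item If $\kappa=(1-b)/2$, the block is the design of Theorem \ref{t:low}(i) with $d$ columns, and it forms the group $j$.
\item Otherwise $c>1/2$. The block is the design of Theorem \ref{t:low}(ii) in the symmetric case, or of Theorem \ref{t:low}(iii) in the skew case, with $\lfloor n^c\rfloor$ columns. Its first $d$ columns form the group $j$, and the others are singletons.
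\end{itemize}
Assumptions (A2) and (A3) hold, and $\|\wt\beta_j\|^{-1}=O_\PP(n^\kappa)$. Suppose that some $\mu_n$ gives the oracle properties.

\emph{Selection forces a large penalty.} When (O1) holds, the residuals of the second block are the $\eps_i$, which are nonzero. Optimality for group $j$ then requires $\|\X_j^\top\psi\|\le\mu_n\|\wt\beta_j\|^{-\gamma}$.

We also have $\|\X_j^\top\psi\|^{-1}=O_\PP((nd)^{-1/2})$. For $d=1$ this follows from the central limit theorem. For $d\to\infty$ it holds because $\|\X_j^\top\psi\|^2$ has mean $\asymp nd$ and variance $O(n^2d)$. Put $B_n=\mu_nn^{\alpha\gamma}\sqrt{r^0/n}$. Then
\begin{equation}\label{e:B}
1/B_n=O_\PP\big(n^{\gamma(\kappa-\alpha)-(a+b)/2}\big)=O_\PP(1).
\end{equation}

\emph{Normality bounds the total error.} Property (O2) holds along every sequence of unit vectors. So the variables $\sqrt n\,v^\top(\wh\beta-\beta^0)_\A$ are tight, uniformly over unit vectors $v$. Take $v$ uniformly distributed on $\{\pm(r^0)^{-1/2}\}^{r^0}$ and independent of the data. The Paley--Zygmund inequality gives $\PP[|v^\top z|\ge\|z\|/(2\sqrt{r^0})]\ge3/16$ for each fixed $z$. With (\ref{e:sub}), we conclude that
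\begin{equation}\label{e:tot}
\sqrt n\,\|\wh\beta_\A-\bar\beta\|=O_\PP(\sqrt{r^0}).
\end{equation}

\emph{A large penalty shifts the estimator.} We have $\|\bar\beta-\beta^0_\A\|=O_\PP(\sqrt{r^0/n})=o_\PP(n^{-\alpha})$. So w.h.p.\ all coordinates of $\bar\beta$ exceed $n^{-\alpha}/2$. The vector $\wh u=n^{-\alpha\gamma}(r^0)^{-1/2}(\wh\omega_l)_{l\in\A}$ then satisfies
\begin{equation}\label{e:u}
\|\wh u-u\|=O_\PP(n^{\alpha-1/2})=o_\PP\big((r^0)^{-1/2}\big).
\end{equation}
The penalty of the first block is at least $B_n\sqrt n\,\wh u^\top\beta_\A$, with equality for positive vectors.

Fix $\epsilon\in[0,1]$. Put $\Delta=-\epsilon\X_\A u/\sqrt n$ and $\Lambda_n(\epsilon)=\LL(t+\Delta)-\LL(t)$. Compare $\wh\beta_\A$ with the vector $\bar\beta-\epsilon u/\sqrt n$, which is positive w.h.p. Since $\bar\beta$ minimizes the loss, w.h.p.
\[
\sqrt n\,\wh u^\top(\wh\beta_\A-\bar\beta)\le-\epsilon\,\wh u^\top u+\Lambda_n(\epsilon)/B_n .
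\]
By (\ref{e:tot}) and (\ref{e:u}), this becomes
\begin{equation}\label{e:shift}
\sqrt n\,u^\top(\wh\beta_\A-\bar\beta)\le-\epsilon+\Lambda_n(\epsilon)/B_n+o_\PP(1).
\end{equation}
By (\ref{e:breg}) and Lemma \ref{l:cond}, on $\{\|t\|_\infty\le\eta\}$,
\[
\E[\Lambda_n(\epsilon)\mid\G]\lesssim\|\Delta\|^2+r^0\|\Delta\|_\infty\lesssim\epsilon^2+o(1).
\]
In view of (\ref{e:B}), we can fix $\epsilon>0$ so small that the left side of (\ref{e:shift}) is at most $-\epsilon/3$ with probability at least $1/2$, for all large $n$. Taking $\epsilon=0$ shows that its positive part tends to zero in probability.

Let $T_n$ and $\bar T_n$ be the statistics of (O2) in the direction $u$, for $\wh\beta$ and for $\bar\beta$. Their common normalizing factor $(u^\top\Upsilon_\A^{-1}u)^{-1/2}$ is $\asymp1$, and $\bar T_n$ is tight. The last two facts therefore give
\[
\liminf_n\E[\arctan\bar T_n-\arctan T_n]>0 .
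\]
But $T_n$ and $\bar T_n$ have the same limit law, by assumption and by Lemma \ref{l:sub}. This is a contradiction.
\fin

\begin{thebibliography}{99}\small
\bibitem{And} Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. {\it Proc. Amer. Math. Soc.} {\bf 6}, 170--176.
\bibitem{BMWX} Bai, Y., Mei, S., Wang, H., Xiong, C. (2021). Understanding the under-coverage bias in uncertainty estimation. arXiv:2106.05515.
\bibitem{BC} Belloni, A., Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. {\it Ann. Statist.} {\bf 39}, 82--130.
\bibitem{BCCF} Belloni, A., Chernozhukov, V., Chetverikov, D., Fern\'andez-Val, I. (2019). Conditional quantile processes based on series or many regressors. {\it J. Econometrics} {\bf 213}, 4--29.
\bibitem{BLM} Boucheron, S., Lugosi, G., Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.
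\bibitem{BoLM} Bourgain, J., Lindenstrauss, J., Milman, V. (1989). Approximation of zonoids by zonotopes. {\it Acta Math.} {\bf 162}, 73--141.
\bibitem{CG} Campi, M.C., Garatti, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs. {\it SIAM J. Optim.} {\bf 19}, 1211--1230.
\bibitem{Cha} Chatterjee, S. (2014). A new perspective on least squares under convex constraint. {\it Ann. Statist.} {\bf 42}, 2340--2381.
\bibitem{Ciu} Ciuperca, G. (2019). Adaptive group LASSO selection in quantile models. {\it Statist. Papers} {\bf 60}, 173--197. We refer to the 2016 arXiv version.
\bibitem{DNS} d'Orsi, T., Novikov, G., Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. arXiv:2009.14774.
\bibitem{FFB} Fan, J., Fan, Y., Barut, E. (2014). Adaptive robust variable selection. {\it Ann. Statist.} {\bf 42}, 324--351.
\bibitem{FGW} Franguridi, G., Gafarov, B., W\"uthrich, K. (2020). Bias correction for quantile regression estimators. arXiv:2011.03073.
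\bibitem{HPTZ} He, X., Pan, X., Tan, K.M., Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. {\it J. Econometrics} {\bf 232}, 367--388.
\bibitem{HS} He, X., Shao, Q.-M. (2000). On parameters of increasing dimensions. {\it J. Multivariate Anal.} {\bf 73}, 120--135.
\bibitem{KB} Koenker, R., Bassett, G. (1978). Regression quantiles. {\it Econometrica} {\bf 46}, 33--50.
\bibitem{Kou} Kou, H., Gu, Y., Lian, Y., Zhang, R., Fan, J. (2026). Adaptive sparse group Lasso penalized quantile regression via dual ADMM. arXiv:2604.12694.
\bibitem{Mam} Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. {\it Ann. Statist.} {\bf 17}, 382--400.
\bibitem{PT} Pajor, A., Tomczak-Jaegermann, N. (1986). Subspaces of small codimension of finite-dimensional Banach spaces. {\it Proc. Amer. Math. Soc.} {\bf 97}, 637--642.
\bibitem{PZ} Pan, X., Zhou, W.-X. (2021). Multiplier bootstrap for quantile regression: non-asymptotic theory under random design. {\it Inf. Inference} {\bf 10}, 813--861.
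\bibitem{Por} Portnoy, S. (1984). Asymptotic behavior of M-estimators of $p$ regression parameters when $p^2/n$ is large. I. Consistency. {\it Ann. Statist.} {\bf 12}, 1298--1309.
\bibitem{RV} Rudelson, M., Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. {\it Electron. Commun. Probab.} {\bf 18}, no.~82.
\bibitem{WL} Wang, H., Leng, C. (2008). A note on adaptive group lasso. {\it Comput. Statist. Data Anal.} {\bf 52}, 5277--5286.
\bibitem{WH} Wei, F., Huang, J. (2010). Consistent group selection in high-dimensional linear regression. {\it Bernoulli} {\bf 16}, 1369--1384.
\bibitem{Wel} Welsh, A.H. (1989). On M-processes and M-estimation. {\it Ann. Statist.} {\bf 17}, 337--361.
\bibitem{YM} Yohai, V.J., Maronna, R.A. (1979). Asymptotic behavior of M-estimators for the linear model. {\it Ann. Statist.} {\bf 7}, 258--268.
\bibitem{YL} Yuan, M., Lin, Y. (2006). Model selection and estimation in regression with grouped variables. {\it J. R. Stat. Soc. B} {\bf 68}, 49--67.
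\bibitem{ZX} Zhang, C., Xiang, Y. (2016). On the oracle property of adaptive group Lasso in high-dimensional linear models. {\it Statist. Papers} {\bf 57}, 249--265.
\bibitem{Zou} Zou, H. (2006). The adaptive Lasso and its oracle properties. {\it J. Amer. Statist. Assoc.} {\bf 101}, 1418--1429.
\bibitem{ZZ} Zou, H., Zhang, H.H. (2009). On the adaptive elastic-net with a diverging number of parameters. {\it Ann. Statist.} {\bf 37}, 1733--1751.
\end{thebibliography}
\end{document}
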